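# RESAMPLING SCHEFFÉ'S STATISTIC WITH MANY PARAMETERS AND FEW MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scheffé's statistic for $r$ contrasts is studied in a fixed-design regression with $n$ observations and $p$ parameters, where $r\to\infty$ and $p/n\to0$. The errors are independent, with a common law having mean zero and a finite moment of order $a$, $2\le a\le4$; symmetric two-point laws are excluded. Fix a nominal level above one half. The residual bootstrap has asymptotically correct coverage for all designs and all such laws if and only if $pr^{2/a-1/2}=O(n)$ and $r=O(n^{2-4/a})$. If the residuals are permuted instead, the first condition alone is necessary and sufficient. Thus when $r=p$ and only a variance is assumed, the bootstrap tolerates no growth in $p$, while permutation works exactly up to order $n^{2/3}$. If the second condition fails, no estimator of the sampling distribution is consistent for all these designs and laws.

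KEY WORDS AND PHRASES: *Regression, Bootstrap, Permutation of residuals, Scheffé's method, F statistic, Heavy tails.*

## 1. INTRODUCTION

This paper takes up Theorem 1.5 of Bickel and Freedman (1983), on bootstrapping Scheffé's simultaneous confidence intervals. The object is to find exactly how many parameters can be allowed, given the number of moments of the errors. The model is

$$Y=X\beta+\varepsilon,\tag{1.1}$$

where $X$ is a nonrandom $n\times p$ matrix of rank $p$. Fix $a\in[2,4]$. Let $\mathcal F_a$ be the class of laws with mean $0$ and finite $a$th absolute moment, under which the absolute value is not constant. Assume that

$$\varepsilon_1,\dots,\varepsilon_n\text{ are independent, with common law }F\in\mathcal F_a.\tag{1.2}$$

Let $H$ be the orthogonal projection onto the column space of $X$, and $\Gamma=I-H$. An $r$-dimensional space of contrasts corresponds to an orthogonal projection $\Pi$ of rank $r$ with $H\Pi=\Pi$. Throughout,

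$$r\le p,\qquad r\to\infty,\qquad p/n\to0.\tag{1.3}$$

Let $\hat\beta$ be the least squares estimate, $S=\|\Pi X(\hat\beta-\beta)\|$, and $s^2=\|\Gamma Y\|^2/(n-p)$. Scheffé's pivot $S^2/s^2$, which is $r$ times the usual $F$ ratio, equals $\Phi(\varepsilon)$, where

$$\Phi(x)=\frac{x^T\Pi x}{x^T\Gamma x/(n-p)}.$$

Put $\Phi(x)=0$ if the denominator vanishes.

### Notation

Let $e$ be the vector of residuals $\Gamma Y$, centered at their mean. For a sequence of indices $J=(J_1,\dots,J_n)$, write $x_J=(x_{J_1},\dots,x_{J_n})^T$. Two schemes will be compared, with $J$ independent of the data in both:

- in the *bootstrap*, the $J_i$ are independent and uniform on $\{1,\dots,n\}$;
- in the *permutation scheme*, $J$ is a uniform random permutation.

The resampled pivot is $\Phi^*=\Phi(e_J)$. It is unchanged if the residuals are multiplied by a constant. Let $\hat\Psi_n$ be its distribution function given $Y$, and $\hat t=\inf\{t:\hat\Psi_n(t)\ge\gamma\}$. The *coverage* at nominal level $\gamma$ is

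$$P\{\Phi(\varepsilon)\le\hat t\}=P\{\hat\Psi_n(\Phi(\varepsilon)-)<\gamma\}.\tag{1.4}$$

Let $\Psi_n$ be the distribution function of $\Phi(\varepsilon)$, and $\Psi_n^\circ$ its conditional distribution function given the order statistics of $\varepsilon$.

Given the sequences $r$ and $p$, call a scheme *valid* if its coverage tends to $\gamma$ for every fixed $F\in\mathcal F_a$ and every sequence of designs $(X,\Pi)$ with these dimensions. Two growth conditions appear:

$$p\,r^{2/a-1/2}=O(n),\tag{R}$$

$$r=O(n^{2-4/a}).\tag{B}$$

**Theorem 1.1.** *Assume (1.1–3), and fix $\gamma\in(\frac12,1)$.*

*(a) The permutation scheme is valid if and only if (R) holds.*

*(b) The bootstrap is valid if and only if both (R) and (B) hold.*

Sufficiency is Theorem 2.1 below, and necessity is Theorem 4.1. Theorem 4.2 gives lower bounds that apply to other estimators as well.

The conditions can be read as follows. The pivot fluctuates on a scale of at least $\sqrt r$. The largest of $n$ squared errors can be nearly $n^{2/a}$, and it enters with a weight of about $r/n$. The bootstrap draws it a random number of times, and (B) makes this harmless. The largest of $r$ squared errors can be nearly $r^{2/a}$, and it can enter with weight one. Fitting distorts it by a fraction of about $p/n$, and (R) makes this harmless.

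Bickel and Freedman take $r=p$. They require $p^2/n\to0$ and $E\,d_2(F_n,F)^2=o(1/p)$, where $F_n$ is the empirical law of the errors and $d_2$ is the Mallows metric. By their example with power tails, this requirement cannot hold throughout $\mathcal F_a$ for any power of $n$ above $1-2/a$. For $r=p$, the critical exponents of $n$ compare as follows.

| Moments | Conditions of Bickel and Freedman | Bootstrap | Permutation |
|---|---|---|---|
| $a$ | at most $1-2/a$ | $2-4/a$ | $2a/(a+4)$ |
| $2$ | $0$ | $0$ | $2/3$ |
| $3$ | at most $1/3$ | $2/3$ | $6/7$ |
| $4$ | at most $1/2$ | $1$ | $1$ |

So the exponent $1-2/a$ can be doubled for the bootstrap, and no more. For $a<4$, drawing the residuals without replacement goes strictly further.

Mammen (1989, 1993) extended bootstrap theory in growing dimension, the second paper including $F$ statistics. Tests of many restrictions, with $p$ as large as a fraction of $n$, are treated by Calhoun (2011), Anatolyev (2012), Steinberger (2016), Richard (2019), and Anatolyev and Sølvsten (2023). See also El Karoui and Purdom (2018) on the bootstrap, and Xia et al. (2026) on the classical $F$ test. To our knowledge, the available validity results for $r\to\infty$, apart from that of Bickel and Freedman, assume four moments or put other restrictions on the errors or the design. In the present setting the pivot need not be approximately normal, and $(\Phi(\varepsilon)-r)/\sqrt r$ need not be tight. The exact tests of Lei and Bickel (2021) and Wen, Wang and Wang (2025) allow heavy tails, but use different statistics.

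Permutation of residuals goes back to Freedman and Lane (1983); the version used here is that of ter Braak (1992). The conditional law $\Psi_n^\circ$ was studied by Box and Watson (1962). The mechanism behind (B) is the one Athreya (1987) found for the mean when the variance is infinite.

## 2. THE VALIDITY OF RESAMPLING

**Theorem 2.1.** *Assume (1.1–3) and (R), with $F$ fixed. Let the designs be arbitrary, and $0<\gamma<1$.*

*(a) For the permutation scheme, $\|\hat\Psi_n-\Psi_n^\circ\|_\infty\to0$ in probability, and the coverage tends to $\gamma$.*

*(b) Suppose (B) holds too. For the bootstrap, $\|\hat\Psi_n-\Psi_n\|_\infty\to0$ in probability, and the coverage tends to $\gamma$.*

There is in general no limit law to appeal to. We define a scale $L$, show that replacing errors by residuals moves the pivot by $o_P(L)$, and show that intervals of length $o(L)$ have small probability.

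Take the error variance to be $1$. Put $q=a/2$, $\theta=p/n$ and $W_i=\varepsilon_i^2$, and let $W$ have the law of $W_1$. Constants $C$ depend only on $F$. The symbols $O_P$ and $o_P$ refer to the joint law of the data and the resampling.

Write $D(k)$ for a term of the form $O_P(\sqrt k)+o_P(k^{1/q})$. Since $(r/n)p^{1/q}\le\theta r^{1/q}$ and $(r/n)\sqrt p\le\theta\sqrt r$, condition (R) gives

$$\theta D(r)=o_P(\sqrt r),\qquad (r/n)D(p)=o_P(\sqrt r).\tag{2.1}$$

Two elementary facts will be used. First, let $V\ge0$ range over a family for which $V^q$ is uniformly integrable. Put $t=k^{1/q}$ if $q<2$, and $t=\infty$ if $q=2$. Then, uniformly as $k\to\infty$,

$$\{kE[V^2;V\le t]\}^{1/2}+kE[V;V>t]=D(k).\tag{2.2}$$

Second, under either scheme, for fixed vectors $u$ and $v$,

$$E\sum_iu_iv_{J_i}=\bar v\sum_iu_i,\qquad \operatorname{var}\sum_iu_iv_{J_i}\le2\|u\|^2\|v\|^2/n.\tag{2.3}$$

Let $c_i=\Pi_{ii}-r/n$. Then $\sum c_i=0$, $\sum c_i^2\le r$ and $\sum|c_i|\le2r$. Define

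$$\Omega(x,y)=\sum_{i\ne j}\Pi_{ij}x_iy_j,\qquad N(x)=x^T\Pi x-\frac rn\|x\|^2=\sum_ic_ix_i^2+\Omega(x,x),$$

and $T(x)=nN(x)/\|x\|^2$, with $T(0)=0$. The first lemma is proved in the appendix.

**Lemma 2.1.** *Let the pairs $(x_i,y_i)$, $i\le n$, be independent and identically distributed, or else a random permutation of $n$ fixed pairs. Put $\sigma_x^2=Ex_1^2$, $\sigma_y^2=Ey_1^2$ and $\mu=\sqrt n(|Ex_1|+|Ey_1|)$. Then*

$$\{E\,\Omega(x,y)^2\}^{1/2}\le C\{\sqrt r\,\sigma_x\sigma_y+\mu(\sigma_x+\sigma_y)+\mu^2\},$$

*with $C$ absolute.*

**Lemma 2.2.** *Assume (R). Let $x$ be $\varepsilon$, $\varepsilon_J$ or $e_J$, under either scheme. Then $\|x\|^2/n\to1$ in probability, $N(x)=D(r)$, and*

$$\Phi(x)=r+T(x)+o_P(\sqrt r).$$

*Proof.* A random permutation of $\varepsilon$ has the law of $\varepsilon$, so only $\varepsilon_J$ and $e_J$ need be considered. Write $e=M\varepsilon$, where $M=(I-\mathbf 1\mathbf 1^T/n)\Gamma$ has operator norm at most $1$. Direct calculation gives

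$$\operatorname{trace}(I-M)=\sum_{j,k}(\delta_{jk}-M_{jk})^2=\operatorname{trace}(I-M^TM)=p+\mathbf 1^T\Gamma\mathbf 1/n\le2p.\tag{2.4}$$

Now $\|\varepsilon_J\|^2=\sum m_kW_k$, where the multiplicities $m_k$ are independent of $\varepsilon$, with $\sum m_k=n$ and $E\sum m_k^2\le2n$. Truncating $W$ shows that $\|\varepsilon_J\|^2/n\to1$. By (2.4), $E\|e_J-\varepsilon_J\|^2\le2p$, so the same holds for $e_J$.

Lemma 2.1, applied given $\varepsilon$, shows $\Omega(x,x)=O_P(\sqrt r)$.

The variables $|e_j|^a$ are uniformly integrable. To see this, split each $\varepsilon_k$ into a bounded centered part and a centered part that is small in $L_a$. The rows of $M$ have length at most $1$. By the Marcinkiewicz–Zygmund inequality, $e_j$ is then the sum of a variable bounded in $L_8$ and one that is small in $L_a$.

Split each $x_i^2$ at the level $t$ of (2.2), with $k=r$. Use (2.3) on the lower parts, and first moments on the upper parts. This gives $\sum c_ix_i^2=D(r)$, so $N(x)=D(r)$.

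The same argument with $H$ in place of $\Pi$ gives $x^THx-\theta\|x\|^2=D(p)$. Hence $\Phi(x)=\{r+T(x)\}\{1+D(p)/n\}$. Since $T(x)=o_P(r)$, the last assertion follows from (2.1). ∎

To define the scale, let $m_0$ be a median of the $\Pi_{ii}$, and $w_i=\Pi_{ii}-m_0$. Then $0\le m_0\le2r/n$, $|w_i|\le1$ and $\sum|w_i|\le r$. Put

$$\Lambda(\ell)=\sum_iE\min(w_i^2W^2/\ell^2,1),\qquad \tau=E[W^q;W>\sqrt r]^{1/q},\qquad \Lambda_0=(\theta+\tau)^{-1/2}.$$

Thus $\Lambda_0\to\infty$, while $\theta\Lambda_0\to0$ and $\tau\Lambda_0\to0$. The function $\Lambda$ is continuous and decreases to $0$. Let

$$L=\min\{\ell\ge\sqrt r:\Lambda(\ell)\le\Lambda_0\}.$$

**Lemma 2.3.** *Assume (R). Under either scheme, $T(e_J)-T(\varepsilon_J)=o_P(L)$.*

*Proof.* Let $G_{jk}=\delta_{jk}-M_{jk}^2$. Each row and column of $G$ has absolute sum at most $2$. Since $1-M_{jj}^2\le2(1-M_{jj})$, (2.4) gives $\sum_{j,k}|G_{jk}|\le6p$. We have

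$$W_j-e_j^2=\sum_kG_{jk}W_k-\zeta_j,\qquad \zeta_j=\sum_{k\ne l}M_{jk}M_{jl}\varepsilon_k\varepsilon_l.$$

Here $E\zeta_j^2\le4\sum_{k\ne j}M_{jk}^2$, so $E\|\zeta\|^2\le8p$.

*The denominators.* The sum $\sum_j\zeta_j$ is the off-diagonal part of $\varepsilon^TM^TM\varepsilon$, and its second moment is at most $2\operatorname{trace}[(I-M^TM)^2]\le4p$. By (2.3), $\sum_i\zeta_{J_i}=O_P(\sqrt p)$. Also $E|\sum_{i,k}G_{J_ik}W_k|\le6p$. So $\|\varepsilon_J\|^2-\|e_J\|^2=O_P(p)$. Changing the denominator of $T$ therefore costs $\theta D(r)=o_P(\sqrt r)$.

*The numerators.* For functions $g_1,\dots,g_n$, let

$$Z[g]=\sum_{i,k}G_{J_ik}\{g_i(W_k)-Eg_i(W)\}.$$

With $g_i(W)=c_iW$,

$$N(\varepsilon_J)-N(e_J)=\Omega\big((\varepsilon-e)_J,(\varepsilon+e)_J\big)+\sum_ic_i(G\mathbf 1-\zeta)_{J_i}+Z[g].$$

The first term is $O_P(\sqrt{r\theta}+1)$ by Lemma 2.1. The second is $O_P(\sqrt{r\theta})$ by (2.3), because $\|G\mathbf 1\|^2\le12p$. For the third, note that for arbitrary $g_i$,

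$$E|Z[g]|\le12\theta\sum_iE|g_i(W)|,\qquad EZ[g]^2\le18\theta\sum_iEg_i(W)^2.\tag{2.5}$$

The first bound follows from $E\sum_k|G_{J_ik}|\le6\theta$. For the second, condition on $J$. The terms with different $k$ are independent, and by Cauchy–Schwarz the $k$th has variance at most

$$\Big(\sum_{i'}|G_{J_{i'}k}|\Big)\sum_i|G_{J_ik}|\,Eg_i(W)^2.$$

Given any one $J_i$, the first factor has mean at most $3$. This proves (2.5).

Now write $c_i=w_i+c$, where $|c|=|m_0-r/n|\le r/n$. Truncate $W$ as in (2.2), with $k=p$. Then (2.5) shows that the functions $cW$ contribute $(r/n)D(p)=o_P(\sqrt r)$.

Split $w_iW$ according as $|w_i|W\le L$ or not. By (2.5), the contribution of the lower parts has second moment at most $18\theta L^2\Lambda_0=o(L^2)$. For the upper parts, observe that $|w_i|W>L$ forces $W>\sqrt r$, and that $\sum_iP\{|w_i|W>L\}\le\Lambda_0$. By (2.5) and Hölder's inequality, their contribution has mean absolute value at most

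$$12\theta\sum_iE[|w_i|W;|w_i|W>L]\le12\,\theta r^{1/q}\,\tau\Lambda_0^{1-1/q}=o(\sqrt r).\qquad∎$$

Let $\mathcal G$ be the $\sigma$-field of the order statistics of $\varepsilon$, and

$$\kappa(\ell)=E\sup_tP\{|\varepsilon^T\Pi\varepsilon-t|\le\ell\mid\mathcal G\}.$$

The next lemma is also proved in the appendix. It is the reason for requiring $|\varepsilon_1|$ to be nonconstant.

**Lemma 2.4.** *If $\delta_n\to0$, then $\kappa(\delta_nL)\to0$.*

*Proof of Theorem 2.1.* For random variables $U,V$ and $\ell>0$,

$$\sup_t|P\{U\le t\}-P\{V\le t\}|\le P\{|U-V|>\ell\}+\sup_tP\{|V-t|\le\ell\}.\tag{2.6}$$

The right side also bounds the largest atom of $U$. Since $\|\varepsilon\|^2/n$ is $\mathcal G$-measurable and tends to $1$, Lemma 2.4 gives, for any $\delta_n\to0$,

$$E\sup_tP\{|T(\varepsilon)-t|\le\delta_nL\mid\mathcal G\}\to0.\tag{2.7}$$

*Claim (a).* By Lemmas 2.2 and 2.3, there are $\delta_n\to0$ such that, with probability tending to one, both $\Phi(e_J)$ and $\Phi(\varepsilon_J)$ are within $\delta_nL$ of $r+T(\varepsilon_J)$. The law of $\varepsilon_J$ given $\varepsilon$ is the law of $\varepsilon$ given $\mathcal G$. Apply (2.6) given $\varepsilon$, and use (2.7). It follows that $\|\hat\Psi_n-\Psi_n^\circ\|_\infty$ and the largest atom of $\Psi_n^\circ$ tend to $0$ in probability. So $\hat\Psi_n(\Phi(\varepsilon)-)$ is asymptotically uniform on $(0,1)$, and (1.4) tends to $\gamma$.

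*Claim (b).* Since $r\to\infty$, (B) forces $q>1$. Let $U_i$ be independent uniform variables, independent of $\varepsilon$. Realize $\varepsilon_{J_i}$ as $F_n^{-1}(U_i)$, and put $\varepsilon_i'=F^{-1}(U_i)$. Then $\varepsilon'$ is an independent copy of $\varepsilon$. We show that

$$T(\varepsilon_J)-T(\varepsilon')=o_P(\sqrt r).\tag{2.8}$$

The function $v(x)=x|x|$ is increasing, and

$$|x^2-y^2|\le|v(x)-v(y)|,\qquad (x-y)^2\le2|v(x)-v(y)|.$$

Let $\Delta_1=v(\varepsilon_{J_1})-v(\varepsilon_1')$.

Suppose $q<2$. Then $d=E\{|\Delta_1|\mid\varepsilon\}$ is the $L_1$ distance between the empirical and true distribution functions of $v(\varepsilon_1)$. Because $P\{W>t\}=o(t^{-q})$,

$$Ed\le2\int_0^\infty\min\Big(2P\{W>t\},\sqrt{P\{W>t\}/n}\Big)dt=o(n^{1/q-1}),$$

as one sees by splitting the integral at $n^{1/q}$. By (B), $Ed=o(r^{-1/2})$. The diagonal parts of $N(\varepsilon_J)$ and $N(\varepsilon')$ thus differ by $o_P(\sqrt r)$, since $\sum|c_i|\le 2r$. The off-diagonal parts differ by $\Omega(\varepsilon_J-\varepsilon',\varepsilon_J+\varepsilon')$, which is $o_P(\sqrt r)$ by Lemma 2.1. The denominators $\|\cdot\|^2/n$ differ by $o_P(r^{-1/2})$, and $N(\varepsilon')=o_P(r)$. This proves (2.8).

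Suppose $q=2$. Then $E\{\Delta_1^2\mid\varepsilon\}\to0$ almost surely, because the empirical law of a square integrable variable converges in $d_2$ (Bickel and Freedman, 1981, Lemma 8.4). The diagonal difference has conditional mean $0$, since $\sum c_i=0$, and conditional variance $o_P(r)$. The off-diagonal difference is handled as before. The denominators tend to $1$, and $N(\varepsilon')=O_P(\sqrt r)$. Again (2.8) follows.

Thus both $\Phi^*$ and $\Phi(\varepsilon')$ equal $r+T(\varepsilon')+o_P(L)$. The bound (2.7) implies its unconditional version, and the proof finishes as in (a). ∎

### Note

When $r=p$, (B) implies (R). It also yields the conclusion for the pivot in the metric used by Bickel and Freedman. In the last step of Lemma 2.3, split at $\sqrt p$ instead of $L$, and bound both parts by $q$th moments. The two bounds become $Cp\cdot\theta p^{1-q/2}$ and $C\sqrt p\cdot\theta p^{1-q/2}$. Under (B), $\theta p^{1-q/2}$ is $O(n^{-(2-q)^2/q})$ for $q<2$, and it equals $\theta$ for $q=2$. So $\Phi^*-\Phi(\varepsilon')=o_P(\sqrt p)$. On taking square roots, the Lévy–Prokhorov distance between the law of $S/s-\sqrt p$ and its bootstrap estimate tends to $0$ in probability.

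## 3. EXAMPLES

The first two examples use $p$ treatments observed once each, together with $m=n-p$ controls of known mean:

$$X=\text{the first }p\text{ columns of }I,\qquad \Pi=\text{the projection on the first }r\text{ coordinates}.\tag{3.1}$$

In these two examples the error law depends on $n$; Section 4 removes that dependence. Fix $F_0\in\mathcal F_a$ with bounded support, and choose units so that its variance is $1$. Let

$$F^{(n)}=(1-\eta)F_0+\tfrac12\eta(\delta_{\sqrt b}+\delta_{-\sqrt b}),\qquad \eta=O(1/r),\quad b\to\infty,\quad \eta b^q\to0.\tag{3.2}$$

Call the errors $\pm\sqrt b$ *outliers*. Let $K_1$ and $K_2$ count the outliers in the first $r$ and the last $m$ positions. The uncentered residuals are $p$ zeros followed by $\varepsilon_{p+1},\dots,\varepsilon_n$, so they contain $K_2$ outliers. Let $K_1^*$ and $K_2^*$ be the counts in the same two sets of positions after resampling. With $\rho=n/m$, under either scheme,

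$$\Phi(\varepsilon)=\frac{r+K_1b}{1+K_2b/m}+O_P(\sqrt r),\qquad \Phi^*=\frac{r+\rho K_1^*b}{1+\rho K_2^*b/m}+O_P(\sqrt r).\tag{3.3}$$

To check the second formula, note that the squared residuals other than outliers are bounded, and their sum is $n\{1/\rho+O_P(r^{-1/2})\}$. By (2.3), the numerator of $\Phi^*$ is $r/\rho+K_1^*b+O_P(\sqrt r)$, and the denominator is $1/\rho+K_2^*b/m+O_P(r^{-1/2})$. Centering moves each residual by $O_P(n^{-1/2})$, which these error terms absorb. Finally, $EK_1^*b\le r\eta b=o(r)$. The first formula is checked in the same way.

**Example 3.1.** *The bootstrap miscounts the largest errors.* Suppose (B) fails. Along a subsequence, $b$ can be chosen so that

$$n/\sqrt r=o(b),\qquad b=o(n^{1/q}).$$

Take $\eta=\lambda/n$, with $\lambda>0$ fixed. Then $K_1=K_1^*=0$ with probability tending to one, and $K_2$ is asymptotically Poisson$(\lambda)$. For the bootstrap, given $K_2=k$, the count $K_2^*$ is asymptotically Poisson$(k)$. By (3.3),

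$$\frac{r-\Phi(\varepsilon)}{rb/n}=K_2+o_P(1),\qquad \frac{r-\Phi^*}{rb/n}=K_2^*+o_P(1).\tag{3.4}$$

Hence $\hat\Psi_n(\Phi(\varepsilon)-)\le P\{K_2^*\ge K_2\mid K_2\}+o_P(1)$. If $\gamma>\frac12$, there is a $k_0$ such that $P\{\text{Poisson}(k)\ge k\}<\gamma$ for all $k\ge k_0$. Along the subsequence, the lower limit of the coverage is at least $P\{\text{Poisson}(\lambda)\ge k_0\}$. This is close to $1$ for large $\lambda$.

**Example 3.2.** *Fitting distorts the large errors.* Suppose (R) fails. Along a subsequence, $b$ can be chosen so that

$$\sqrt r/\theta=o(b),\qquad b=o(r^{1/q}).$$

Take $\eta=\lambda/r$, with $0<\lambda<1$ fixed. Then $rK_2/m\to\lambda$ in probability. The count $K_1$ is asymptotically Poisson$(\lambda)$, and so is $K_1^*$ given the data, under either scheme. Put

$$u=K_2b/m,\qquad u^*=\rho K_2^*b/m,\qquad \Delta=(r/p)(\rho K_2^*-K_2).$$

Both $u$ and $u^*$ are $o_P(1)$. Since $\rho-1=\rho\theta$ and $r(u^*-u)=\rho\theta b\Delta$, subtraction in (3.3) gives

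$$\frac{(1+u)(1+u^*)\{\Phi^*-\Phi(\varepsilon)\}}{\theta b}=(1+u)\Big\{\frac{K_1^*-K_1}{\theta}+\rho K_1^*\Big\}-\{1+o_P(1)\}\Delta+o_P(1).\tag{3.5}$$

For the permutation scheme $K_2^*\le K_2$, so $\Delta\le rK_2/m=\lambda+o_P(1)$.

For the bootstrap, suppose in addition that (B) holds. Given the data, $\rho K_2^*$ has mean $K_2$ and variance at most $\rho K_2$. So

$$\Delta=O_P(\sqrt{rn}/p)=o_P(r^{1/q}/\sqrt n)=o_P(1).$$

The last step uses (B) and the inequality $(2/q)(1-1/q)\le\frac12$.

In either case, (3.5) is at least $1-\lambda-o_P(1)$ on the event $K_1\le1\le K_1^*$. Thus on the event $K_1\le1$,

$$\hat\Psi_n(\Phi(\varepsilon)-)\le e^{-\lambda}+o_P(1).$$

If $e^{-\lambda}<\gamma$, the lower limit of the coverage along the subsequence is at least $(1+\lambda)e^{-\lambda}$.

The error can also go the other way. Take $r=p$ and the permutation scheme. If $K_1^*=0$, then $K_2^*=K_2$, so $\Delta=\lambda+o_P(1)$ and (3.5) is at most $-\lambda+o_P(1)$. Whatever $K_1$ may be,

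$$\hat\Psi_n(\Phi(\varepsilon)-)\ge e^{-\lambda}-o_P(1).$$

If $e^{-\lambda}>\gamma$, the coverage tends to $0$ along the subsequence.

**Example 3.3.** *The two schemes differ even for Student errors and small leverages.* Take a one-way layout with $p-1$ treatment groups of equal size, and a control group containing half the observations. Let $\Pi=H$. Let the errors be standardized Student variables on $f\in(2,4)$ degrees of freedom, and let $p$ be of exact order $n^\delta$, where

$$2-4/f<\delta<2f/(f+4).$$

For $f=3$, this is the range $2/3<\delta<6/7$. All leverages tend to $0$. Condition (R) holds for some $a<f$, so permutation gives the right limiting coverage. The bootstrap estimate of $\Psi_n$, however, is inconsistent.

To see this, put $u_n=n^{2/f}$ and $v_n=(p-2)u_n/n$. Here $c_i=\pm(p-2)/n$, each sign occurring $n/2$ times. We have $v_n/\sqrt p\to\infty$. Since $P\{W>t\}$ is asymptotic to a multiple of $t^{-f/2}$, also $\Lambda(v_n)=O(1)$. So $L\le v_n$ eventually, and Lemmas 2.1–3 give

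$$(\Phi^*-p)/v_n=\{1+o_P(1)\}\sum_i\pm W_{J_i}/u_n+o_P(1).$$

The same expansion holds for $\Phi(\varepsilon)$ with $W_i$ in place of $W_{J_i}$, so $(\Phi(\varepsilon)-p)/v_n$ has a stable limit. If $\|\hat\Psi_n-\Psi_n\|_\infty\to0$ in probability, the conditional characteristic function of the displayed sum, at argument $1$, must converge in probability to a constant. But it equals

$$\Big|\frac1n\sum_j\exp(\sqrt{-1}\,W_j/u_n)\Big|^n=\exp\Big[-\sum_j\{1-\cos(W_j/u_n)\}\Big]+o_P(1),$$

because $\sum\sin(W_j/u_n)=O_P(n/u_n)=o_P(\sqrt n)$. The sum in the exponent converges in law to the sum of $1-\cos x$ over a Poisson process on $(0,\infty)$ with intensity proportional to $x^{-1-f/2}$. That limit is finite and nondegenerate.

## 4. THE FAILURE OF RESAMPLING

Give $\mathcal F_a$ the metric $\int(1+|x|^a)\,d|F-F'|$. It is an open subset of the complete space of all mean-zero laws with finite $a$th moment, so Baire's theorem applies. A property holds for *generic* $F$ if it holds on a countable intersection of dense open sets. In particular, it then holds for some $F$, and this $F$ does not depend on $n$. Category arguments were used for resampling by Putter and van Zwet (1996).

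**Theorem 4.1.** *Assume (1.1–3), take the design (3.1), and fix $\gamma\in(\frac12,1)$. For generic $F\in\mathcal F_a$:*

*(a) If (B) fails, the upper limit of the bootstrap coverage is $1$.*

*(b) If (R) fails, the upper limit of the coverage of either scheme is at least $\gamma(1-\log\gamma)$, which exceeds $\gamma$.*

*(c) If (R) fails and $r=p$, the lower limit of the permutation coverage is $0$.*

The next result shows that, for $r=p$, each scheme estimates its own target over the largest possible range.

**Theorem 4.2.** *Assume (1.1–3), and take the design (3.1).*

*(a) Suppose (B) fails. Let $\tilde\Psi_n$ be any estimators based on $Y$. Then, with $\beta=0$, for generic $F\in\mathcal F_a$,*

$$\limsup E\|\tilde\Psi_n-\Psi_n\|_\infty\ge1/10.$$

*(b) Suppose (R) fails and $r=p$. Let $\tilde\Psi_n$ be any estimators based on the residuals $\Gamma Y$. Then for generic $F\in\mathcal F_a$,*

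$$\limsup E\|\tilde\Psi_n-\Psi_n^\circ\|_\infty\ge1/10.$$

Both proofs use the following device.

**Lemma 4.1.** *Let $h_n$ be continuous functions on $\mathcal F_a$. Suppose that for each $F_0\in\mathcal F_a$ of bounded support there are, along some subsequence, laws $F^{(n)}\to F_0$ with $h_n(F^{(n)})>c$. Then $\limsup h_n(F)\ge c$ for generic $F$.*

*Proof.* Laws of bounded support are dense: truncate, and restore the mean with a small added mass. So for each $k$, the open set $\bigcup_{n\ge k}\{h_n>c\}$ is dense. Intersect over $k$. ∎

For fixed $n$, the law of $\varepsilon$ is continuous in $F$ for the total variation distance. Hence the coverages are continuous in $F$. So are the risks in Theorem 4.2, since the estimators may be assumed to take values in $[0,1]$. The laws (3.2) converge to $F_0$, because $\eta b^q\to0$.

*Proof of Theorem 4.1.* In each case apply Lemma 4.1, with $c$ running through a sequence that approaches the asserted bound.

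*Claim (a).* Use Example 3.1, with $\lambda$ large.

*Claim (b).* Use Example 3.2, with $\lambda$ slightly above $-\log\gamma$; this number is less than $1$. That covers the permutation scheme, and the bootstrap when (B) holds. When (B) fails, use claim (a).

*Claim (c).* Use the last part of Example 3.2, with $\lambda<-\log\gamma$, taking $h_n$ to be one minus the coverage. ∎

*Proof of Theorem 4.2.* Let $h_n(F)$ be the risk in question.

*Claim (a).* Use Example 3.1 with $\lambda=1$. Under $F_0$, we have $\Phi(\varepsilon)=r+O_P(\sqrt r)$. Under $F^{(n)}$, (3.4) shows that $\Phi(\varepsilon)\le r-rb/(2n)$ with probability tending to $1-e^{-1}$. Since $\sqrt r=o(rb/n)$, the two distribution functions are at least $1-e^{-1}-o(1)$ apart.

The law of $Y$ under $F^{(n)}$ dominates $(1-1/n)^n$ times its law under $F_0$. By the triangle inequality,

$$h_n(F^{(n)})\ge e^{-1}\{1-e^{-1}-h_n(F_0)\}-o(1).$$

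If $h_n(F_0)\le1/10$, the right side is at least $0.19-o(1)$. So eventually one of the two risks exceeds $1/10$, and Lemma 4.1 applies.

*Claim (b).* Use Example 3.2 with $\lambda=1/4$. For $j=0,1$, let $\varepsilon^{(j)}$ have the law of $\varepsilon$ given $K_1=j$. Construct the two vectors with the same last $m$ coordinates, so that they yield the same residuals.

Permute $\varepsilon^{(j)}$ at random. With conditional probability $e^{-\lambda}+o_P(1)$, no outlier lands in the first $p$ positions. On that event, as in (3.3), the pivot is

$$\frac{r}{1+(K_2+j)b/m}+O_P(\sqrt r).$$

The leading terms for $j=0$ and $j=1$ differ by $\{1+o_P(1)\}\theta b$, and $\theta b/\sqrt r\to\infty$. So the two functions $\Psi_n^\circ$ are at least $2e^{-\lambda}-1-o_P(1)$ apart. Each of the events $K_1=0$ and $K_1=1$ has probability at least $\lambda e^{-\lambda}-o(1)$. Hence

$$h_n(F^{(n)})\ge\lambda e^{-\lambda}(2e^{-\lambda}-1)-o(1).$$

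The constant exceeds $0.108$, and Lemma 4.1 applies. ∎

## APPENDIX

Let $\Pi_0$ be $\Pi$ with its diagonal set to zero. It has operator norm at most $1$, being the difference of two nonnegative definite contractions. Put $\nu=\sum_{i\ne j}\Pi_{ij}^2\le r$. Expanding $\|\Pi_0\mathbf 1\|^2\le n$ and $(\mathbf 1^T\Pi_0\mathbf 1)^2\le n^2$ gives

$$\sum\Pi_{ij}\Pi_{ik}=O(n),\qquad \sum\Pi_{ij}\Pi_{kl}=O(n^2),\tag{A.1}$$

where the sums are over distinct indices.

*Proof of Lemma 2.1.* Suppose first that $\mu=0$. Write

$$E\,\Omega(x,y)^2=\sum_{i\ne j,\ k\ne l}\Pi_{ij}\Pi_{kl}\,E(x_iy_jx_ky_l),$$

and group the terms by the pattern of equalities among the indices. A pattern has $d=2$, $3$ or $4$ distinct indices. In the independent case only $d=2$ contributes, giving at most $2r\sigma_x^2\sigma_y^2$.

In the permutation case, the expectation for a given pattern is an average over distinct $d$-tuples from the population. By inclusion and exclusion, the corresponding sum is a bounded linear combination of products of unrestricted sums. Any product containing $\sum x_i$ or $\sum y_i$ vanishes. Each of the others is at most $n^2\sigma_x^2\sigma_y^2$ in absolute value. So the expectation is $O(n^{2-d}\sigma_x^2\sigma_y^2)$. By (A.1), the coefficients of a pattern add up to $O(r)$, $O(n)$ or $O(n^2)$, according as $d=2$, $3$ or $4$. This proves the bound when $\mu=0$.

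In general, subtract the means from $x$ and $y$, and expand $\Omega$. By $\|\Pi_0\mathbf 1\|^2\le n$ and (2.3), or its analogue for independent variables, the two linear terms have $L_2$ norm at most $C\mu(\sigma_x+\sigma_y)$. The constant term is at most $\mu^2$ in absolute value. ∎

*Proof of Lemma 2.4.* Let $\xi_k$ be independent fair signs. The concentration inequality of Esseen (1968) gives, for real $b_k$ and $\ell>0$,

$$\sup_tP\Big\{\Big|\sum b_k\xi_k-t\Big|\le\ell\Big\}\le C\Big\{\sum\min(b_k^2/\ell^2,1)\Big\}^{-1/2}.$$

Suppose now that the $b_k$ are independent random variables, independent of the signs. The sum on the right has variance at most its mean. Chebyshev's inequality then yields

$$E\sup_tP\Big\{\Big|\sum b_k\xi_k-t\Big|\le\ell\ \Big|\ b\Big\}\le C\Big\{\sum E\min(b_k^2/\ell^2,1)\Big\}^{-1/2}.\tag{A.2}$$

Signs are introduced as follows. Choose disjoint pairs of indices. Condition on the unordered errors within each pair, and on all unpaired errors. The orders within the pairs are then independent fair signs. This conditioning refines $\mathcal G$, and refinement can only increase $\kappa$. Two choices of pairs will be used.

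*The diagonal part.* We claim that

$$\kappa(\ell)\le C\Lambda(\ell)^{-1/2}+2\nu/\ell^2.\tag{A.3}$$

Since $E\,\Omega(\varepsilon,\varepsilon)^2=2\nu$, it is enough to bound the concentration of $\sum\Pi_{ii}W_i$ at radius $2\ell$. Pair the $\lfloor n/2\rfloor$ largest diagonal entries of $\Pi$ with the $\lfloor n/2\rfloor$ smallest. A pair $(i,j)$ has $|\Pi_{ii}-\Pi_{jj}|\ge\max(|w_i|,|w_j|)$, and an index left over has $w_i=0$. The sign attached to $(i,j)$ has coefficient $\frac12|\Pi_{ii}-\Pi_{jj}||W_i-W_j|$.

As $W$ is nonconstant, there are $0\le u<v$ with $P\{W\le u\}>0$ and $P\{W\ge v\}>0$. Considering $x\ge(u+v)/2$ and $x<(u+v)/2$ separately, we find $c_0>0$ such that

$$P\{|x-W|\ge c_0x\}\ge c_0\quad\text{for all }x\ge0.$$

So the sum on the right of (A.2) is at least $\Lambda(\ell)/C$. This proves (A.3).

*The off-diagonal part.* We claim that

$$\kappa(\ell)^2\le C(\ell/\sqrt\nu+\ell^{-2})\quad\text{for }\ell\ge1.\tag{A.4}$$

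We may assume $\nu$ is large. Let $h=\lfloor n/4\rfloor$. For disjoint pairs $(i_k,j_k)$, $k\le2h$, let $v_k$ be the unit vector with entries $1/\sqrt2$ at $i_k$ and $-1/\sqrt2$ at $j_k$. The $h\times h$ matrix $A_{kl}=v_k^T\Pi v_{h+l}$ has operator norm at most $1$. If the pairs are chosen at random, (A.1) gives

$$EA_{kl}^2=\frac{\nu}{n(n-1)}+O(n^{-2}).$$

Hence the pairs can be fixed so that $\omega=\sum A_{kl}^2\ge\nu/40$.

Write $\varepsilon=\varepsilon^\circ+\sum_{k\le2h}\xi_kd_kv_k$, where $\varepsilon^\circ$ is orthogonal to the $v_k$ and $d_k=|v_k^T\varepsilon|$. The $d_k$ are independent and identically distributed, and the signs are independent of $(\varepsilon^\circ,d)$. Choose $K$ with $P\{0<d_1\le K\}>0$. Form $\tilde\varepsilon$ by redrawing those signs $\xi_k$ for which $k\le h$ and $d_k\le K$.

The next step is decoupling, as in Costello, Tao and Vu (2006). Given $\varepsilon^\circ$, $d$ and the signs that are not redrawn, $\varepsilon$ and $\tilde\varepsilon$ are independent copies. So by Cauchy–Schwarz,

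$$\kappa(\ell)^2\le P\{|\varepsilon^T\Pi\varepsilon-\tilde\varepsilon^T\Pi\tilde\varepsilon|\le2\ell\}.$$

Let $z_k=d_k(\xi_k-\tilde\xi_k)$ for $k\le h$, and $y=A^Tz$. The difference of the two quadratic forms is $2\sum_l\xi_{h+l}d_{h+l}y_l$, plus terms that do not involve $\xi_{h+1},\dots,\xi_{2h}$. Apply (A.2) given $z$, noting that $E\min(d_1^2,1)>0$:

$$\kappa(\ell)^2\le E\min\Big[1,\ C\ell\Big\{\sum_l\min(y_l^2,\ell^2)\Big\}^{-1/2}\Big].$$

The $z_k$ are independent, identically distributed, symmetric and bounded, with variance $s_0^2>0$. Since $A$ is a contraction,

$$E\|y\|^2=s_0^2\omega,\qquad \operatorname{var}\|y\|^2\le C\omega,\qquad E\sum y_l^4\le C\omega.$$

Also $\min(y_l^2,\ell^2)\ge y_l^2-y_l^4/\ell^2$. So $\sum\min(y_l^2,\ell^2)\ge s_0^2\omega/2$, except with probability at most $C/\omega+C/\ell^2$. This proves (A.4).

*Conclusion.* By increasing $\delta=\delta_n$ if necessary, assume $\delta\sqrt r\to\infty$. Recall that $\kappa$ is nondecreasing. For each large $n$, one of three cases occurs.

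If $L>\sqrt r$, then $\Lambda(L)=\Lambda_0$. Take $\ell=\Lambda_0^{1/4}L$ in (A.3). Then $\Lambda(\ell)\ge\Lambda_0^{1/2}$, so $\kappa(\delta L)\le C\Lambda_0^{-1/4}$.

If $L=\sqrt r$ and $\nu\ge\delta r$, then (A.4) gives $\kappa(\delta L)^2\le C\{\sqrt\delta+(\delta^2r)^{-1}\}$.

If $L=\sqrt r$ and $\nu<\delta r$, then

$$\sum w_i^2\ge\sum c_i^2=r-r^2/n-\nu\ge r/2.$$

Take $\ell=\delta^{1/4}\sqrt r\ge1$ in (A.3). Then $\Lambda(\ell)\ge E\min(W^2,1)\sum w_i^2/\ell^2\ge\delta^{-1/2}/C$, so $\kappa(\delta L)\le C\delta^{1/4}$.

All three bounds tend to $0$. ∎
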